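# The limits of capacity inequalities for the robust capacitated vehicle routing problem

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how far the capacity inequalities of the robust Capacitated Vehicle Routing Problem (CVRP) can be strengthened. Our measure is the worst-case ratio between the optimal cost and the bound of the two-index formulation, for symmetric metric costs and a free fleet size. In the deterministic case this ratio is at most 3.5. In the robust case, with $n$ customers and the largest valid right-hand sides, we show that it is $\Theta(n^{1/3})$, and $\Theta(n^{1/4})$ in the Euclidean plane. The upper bounds hold for every uncertainty set. The lower bounds hold for the budget and partition polytopes, with a growing budget or number of classes, on instances where the set-partitioning bound is asymptotically exact. For a fixed integer budget, the ratio is $\Theta(\log^2 n/\log\log n)$. Finally, we show that the inequalities of Pessoa et al. (2018) attain the optimal order for the partition polytope, while their ratio can be linear in $n$ for the budget polytope.

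**Keywords:** robust optimization, vehicle routing, capacity inequalities, integrality gap

## 1. Introduction

Capacity inequalities are the basic cutting planes of exact algorithms for the CVRP. They require a set $S$ of customers to be entered at least $r(S)$ times, where $r(S)$ is a lower bound on the number of vehicles needed to serve $S$. The usual bound is the total demand divided by the capacity, rounded up (Laporte and Nobert 1983). A stronger one comes from solving a bin packing problem (Cornuéjols and Harche 1993). For metric costs and a free fleet, the usual bound already brings the two-index relaxation within a factor 3.5 of the optimum, see Blauth et al. (2023, Section 7).

These inequalities are equally central when demands are uncertain. Gounaris et al. (2013) extend them to the robust CVRP, and Subramanyam et al. (2020) to heterogeneous fleets. Dinh et al. (2018) use them for chance constraints, and Ghosal et al. (2024) characterize the uncertain models to which they apply. Pessoa et al. (2018) reformulate the robust CVRP with knapsack uncertainty as a deterministic problem with several vehicle types, and derive larger right-hand sides from that reformulation. In their branch-and-cut-and-price algorithm, the new inequalities close about a third of the gap left by the earlier ones. They suggest that further strengthening may help with the instances that remain open.

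We ask how much any such strengthening can achieve. Specifically, we study the *gap* of the two-index relaxation, that is, the optimal cost divided by its bound, when every right-hand side is as large as validity allows. We are not aware of an earlier worst-case analysis of this relaxation under uncertain demands. The closest phenomena we know are the flow-cut gaps of Leighton and Rao (1999) and the weakness of cut-type bounds for dial-a-ride (Charikar and Raghavachari 1998). For symmetric metric costs and a free fleet, our contributions are the following.

1. For both polytopes studied by Pessoa et al. (2018), we construct instances on which every family of capacity inequalities has gap $\Omega(n^{1/3})$, and planar Euclidean instances with gap $\Omega(n^{1/4})$. The set-partitioning bound is asymptotically exact on these instances, so stronger capacity inequalities cannot replace column generation.
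2. We prove matching upper bounds for every uncertainty set, with no logarithmic loss.
3. For the budget polytope with any fixed integer budget $\Gamma\ge1$, we show that the best possible gap is $\Theta(\log^2 n/\log\log n)$.
4. We compare the inequalities of Pessoa et al. (2018) with these limits, see Table 1.

**Table 1:** Worst-case gaps. Here $s$ is the number of classes, $\kappa$ bounds the ratio of deviation to nominal demand, and $C$ is the capacity.

| Uncertainty set | Pessoa et al. (2018) | Best possible |
|---|---|---|
| arbitrary | not defined | $\Theta(n^{1/3})$ |
| arbitrary, Euclidean plane | not defined | $\Theta(n^{1/4})$ |
| partition | $\Theta(\min\{s,1+\kappa,n^{1/3}\})$ | the same |
| budget, integer data, in terms of $C$ | $\Theta(\log C/\log\log C)$ | the same |
| budget, in terms of $n$ | $\Theta(n)$ | $\Theta(n^{1/3})$ |
| budget, fixed $\Gamma$ | $\Theta(n)$ for $\Gamma=2$ | $\Theta(\log^2 n/\log\log n)$ |

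Section 2 defines the model. Section 3 constructs the instances with a polynomial gap, and Section 4 gives the matching upper bounds. Section 5 treats fixed budgets, Section 6 analyzes the known inequalities, and Section 7 concludes. The longer proofs are given in the appendix.

## 2. Robust model

Let $V=\{0,\dots,n\}$, where $0$ is the depot and $V^0=V\setminus\{0\}$ is the set of customers. The costs $c_{ij}\ge0$ are symmetric and satisfy the triangle inequality. Distinct customers may be at distance zero. We write $c(A,B)$ for the smallest distance between two sets, and $d(S)=\sum_{i\in S}d_i$.

Given a compact uncertainty set $\mathcal D\subset\mathbb R^n_+$, let $f(S)=\max_{d\in\mathcal D}d(S)$. A set $S\subseteq V^0$ is *feasible* if $f(S)\le C$, and we assume that all singletons are feasible. We denote by OPT the minimum cost of a collection of routes from the depot that partitions $V^0$ into feasible sets. The number of routes is free unless stated otherwise.

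The set-partitioning bound $z^{SP}$ is the minimum cost of a nonnegative combination of feasible elementary routes that covers each customer with total weight one.

### 2.1. Uncertainty polytopes

Consider nominal demands $\bar d>0$ and deviations $\hat d\ge0$. For the budget polytope $\mathcal D^{card}$ of Bertsimas and Sim (2003), with an integer $\Gamma\ge1$, the value $f(S)$ is $\bar d(S)$ plus the $\Gamma$ largest deviations in $S$ (all of them if $|S|<\Gamma$). For the partition polytope $\mathcal D^{part}$ of Gounaris et al. (2013), the customers form classes $V_1,\dots,V_s$ with budgets $b_k\ge0$, and
$$f(S)=\bar d(S)+\sum_{k=1}^s\min\{b_k,\hat d(S\cap V_k)\}.$$

Both models can be described by deterministic vehicle types $\theta$:

- For $\mathcal D^{card}$ and $\theta\ge0$, let $d_i^\theta=\bar d_i+\max\{0,\hat d_i-\theta\}$ and $C^\theta=C-\Gamma\theta$.
- For $\mathcal D^{part}$ and $\theta\in\{0,1\}^s$, let $d_i^\theta=\bar d_i+(1-\theta_k)\hat d_i$ for $i\in V_k$, and $C^\theta=C-b^\top\theta$.

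A set $S$ is feasible if and only if it *fits* some type, meaning that $d^\theta(S)\le C^\theta$. It suffices to use the types in $\Theta=\{0,\hat d_1,\dots,\hat d_n\}$ and $\Theta=\{0,1\}^s$, respectively (Pessoa et al. 2018, Theorem 1).

### 2.2. Capacity inequalities

For an arc vector $x$, let $x[S]=\sum_{i\notin S}\sum_{j\in S}x_{ij}$. The two-index bound with right-hand side $r$ is
$$z(r)=\min\Big\{c^\top x\ \Big|\ x\ge0,\ \ \sum_j x_{ij}=\sum_j x_{ji}=1\ \ (i\in V^0),\ \ x[S]\ge r(S)\ \ (\emptyset\ne S\subseteq V^0)\Big\}.$$
The gap of $r$ is $\mathrm{OPT}/z(r)$. Worst cases are taken over the instances whose parameters are at most the stated values.

Let $r^*(S)$ be the minimum number of feasible sets that partition $S$. This function is nondecreasing. Serving $S$ with $r^*(S)$ routes and the other customers separately gives a solution with $x[S]=r^*(S)$. Hence $r$ is valid if and only if $r\le r^*$, and $z(r^*)$ is the best bound that capacity inequalities can give.

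Gounaris et al. (2013) use $\tilde r(S)=\lceil f(S)/C\rceil$. Let $\tilde\Theta\subseteq\Theta$ be any set of types with $C^\theta>0$ such that every nonempty feasible set fits one of them. Inequalities (24) of Pessoa et al. (2018) use
$$r^P(S)=\max\{\tilde r(S),\lceil\omega(S)\rceil\},\qquad\text{where }\ \omega_i=\min_{\theta\in\tilde\Theta}\frac{d_i^\theta}{C^\theta}\in(0,1].$$

## 3. Instances with a polynomial gap

In our instances, a vehicle can carry either a few arbitrary customers or a whole class. The first option makes $r^*$ small on small sets, and the second makes it small on large sets. Each capacity inequality benefits from whichever option suits its set. An actual route must choose between them, and both are expensive.

### 3.1. Demands

**Lemma 1.** *Consider $s$ classes of $N$ customers each, and let $q$ divide $N$. For both $\mathcal D^{part}$ and $\mathcal D^{card}$, there are integer data such that*

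*(a) every class is feasible;*

*(b) every set of at most $q$ customers is feasible;*

*(c) every feasible set has at most $q$ customers outside some single class.*

*Proof.* For $\mathcal D^{part}$, let $C=2N$, $b_k=N$, $\bar d_i=1$ and $\hat d_i=2N/q-1$. Then $f(V_k)=C$ and $\bar d_i+\hat d_i=C/q$, which gives (a) and (b).

Let $S$ be feasible. If no class exhausts its budget in $S$, then $|S|\le q$. Otherwise one class contributes more than $N$ to $f(S)$, so the others together contribute less than $N$. None of them exhausts its budget, so together they contain fewer than $q/2$ customers of $S$.

For $\mathcal D^{card}$, let $\Gamma=q$, $C=(2N)^s$, and
$$\bar d_i=(2N)^{k-1},\qquad \hat d_i=(C-N\bar d_i)/q\qquad\text{for $i$ in class }k.$$
Again $f(V_k)=C$ and $\bar d_i+\hat d_i\le C/q$. Let $k$ be the largest index of a class met by $S$. If $S$ has $q$ customers in lower classes, then
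$$f(S)\ge(2N)^{k-1}+C-N(2N)^{k-2}>C.\qquad\square$$

Geometrically growing sizes also underlie the hardness of bin packing with fragile objects (Bansal et al. 2009), which is the case $\Gamma=1$ of robust bin packing. We show next that property (c) makes every route expensive.

**Lemma 2.** *Let $W\subseteq V^0$ be split into classes so that every feasible set has at most $q$ customers of $W$ outside some single class. Suppose that customers of the same class are at distance at least $\delta$, and that $c(0,W)\ge\delta(q+1)/2$. Then $z^{SP}\ge\delta|W|$.*

*Proof.* Consider a feasible route that meets $W$ and has $p$ customers in its distinguished class. It costs at least $\delta(q+1)+\delta\max\{0,p-1\}\ge\delta(q+p)$, which is at least $\delta$ for each customer of $W$ on it. Sum this inequality with the route weights. $\square$

### 3.2. Fractional solutions

Suppose that $V^0$ is partitioned into *sites*, each consisting of customers at a common location. A *plan* is a collection of routes that visits every site once, ignoring capacities. For a set $U$ of sites, $r^*(U)$ refers to their union. The next lemma is the usual shrinking of arcs of value one.

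**Lemma 3.** *Let $y$ be the expected arc vector of a random plan. If $y[U]\ge r^*(U)$ for every set $U$ of sites, then $z(r^*)\le c^\top y$.*

*Proof.* Replace each site by a directed path through its customers, with arcs of value one. The resulting vector $x$ satisfies the degree constraints and costs $c^\top y$. By these constraints, $x[S]$ does not increase when we add to $S$ a customer joined to it by an arc of value one. Thus $x[S]\ge y[U]\ge r^*(U)\ge r^*(S)$, where $U$ is the set of sites that meet $S$. $\square$

Take a random directed Hamiltonian cycle on $N$ sites, with expected arc vector $h$. Choose $m$ of its arcs uniformly and reroute them through the depot. This gives a plan with $m$ routes, and
$$y[U]=\Big(1-\frac mN\Big)h[U]+\frac mN|U|\ \ge\ h[U].\tag{1}$$

For a uniformly random cycle and $u=|U|$, we have $h[U]=u(N-u)/(N-1)$. This is at least $(u+1)/2$ whenever $(u-1)(N-2u-1)\ge0$. Moreover, $y[U]$ is concave in $u$ and equals $m$ at $u=N$. Using the first fact for $1\le u\le2s-1$ and the second for larger $u$, we obtain
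$$y[U]\ge\min\{\lceil u/2\rceil,s\}\qquad\text{if } s\le m\le N\text{ and }N\ge4s.\tag{2}$$

### 3.3. The instances

**Theorem 1.** *For every $s\ge2$, and for both $\mathcal D^{part}$ and $\mathcal D^{card}$, there exist*

*(i) a metric instance with $n=4s^3$ and $z(r^*)\le2n/s$;*

*(ii) an instance in the Euclidean plane with $n=4s^4$ and $z(r^*)\le6n/s$.*

*In both cases $n\le z^{SP}\le\mathrm{OPT}\le(1+O(1/s))\,n$. For $\mathcal D^{part}$, there are $s$ classes and $\hat d=\kappa\bar d$ with $\kappa<4s$. For $\mathcal D^{card}$, the data are integers, $\Gamma\le4s^2$ and $C\le(8s^3)^s$.*

*Proof.* Both instances have $N$ sites, each containing one customer of every class, with the demands of Lemma 1. The claims on $\kappa$, $\Gamma$ and $C$ follow from the values of $N$ and $q$ below.

(i) Let $N=4s^2$ and $q=2s$. The sites are at distance $1$ from each other and at distance $s+1/2$ from the depot. Lemma 2 gives $z^{SP}\ge n$.

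By (a) and (b), we have $r^*(U)\le\min\{\lceil|U|/2\rceil,s\}$. Hence Lemma 3 applies to the plan in (2) with $m=2s$. Its cost is $m(2s+1)+N-m=8s^2$.

(ii) Let $L=2s^2$, $N=4s^3$ and $q=4s^2$. Put the depot at the origin and the sites at the points $(L+j,i)$, for $1\le j\le L$ and $1\le i\le2s$. Lemma 2 again gives $z^{SP}\ge n$. For $u=|U|$, properties (a) and (b) give
$$r^*(U)\le\min\{\lceil u/(4s)\rceil,s\}.$$

Let $y$ be the average of two plans with $2s$ routes each. In the first, every route follows one row. In the second, every route snakes through $s$ consecutive columns. Every route costs at most $L+2(2L+2s)$, so $c^\top y\le20s^3+8s^2\le24s^3$.

Suppose that $U\ne\emptyset$ meets $\alpha$ rows and $\beta$ columns. The first plan enters $U$ at least $\alpha$ times, so $y[U]\ge s$ if $\alpha=2s$. Otherwise no column lies inside $U$. The second plan then crosses the boundary of $U$ within each of the $\beta$ columns, so it enters $U$ at least $\beta/2$ times. In that case
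$$y[U]\ge\alpha/2+\beta/4\ge\sqrt{\alpha\beta/2}\ge\sqrt{u/2}.$$
This suffices for $u\ge2s^2$. It also suffices for $4s<u<2s^2$, where $\lceil u/(4s)\rceil\le u/(2s)\le\sqrt{u/2}$. For $u\le4s$ we only need $y[U]\ge1$, which holds for every plan. Thus Lemma 3 applies.

Finally, in either instance, each class can be served by two routes that move in unit steps. The total cost is $n+O(s^2)$ in (i) and $n+O(s^3)$ in (ii). $\square$

Pessoa et al. (2018) prescribe the number of vehicles, which can make larger right-hand sides valid. Our instances withstand this as well.

**Proposition 1.** *The bounds of Theorem 1 remain true if exactly $m=2s$ routes are required and the relaxation contains every inequality $x[S]\ge\beta$ that is valid for that problem.*

*Proof.* All the solutions constructed above have $m$ routes. Let $S'=V^0\setminus S$ and $a=\max\{r^*(S),m-|S'|\}$. Since $r^*(V^0)\le m/2$ and $m\le n$, we have $r^*(S)\le a\le|S|$ and $r^*(S')\le m-a\le|S'|$. Thus $S$ and $S'$ can be served separately by $a$ and $m-a$ routes, so $\beta\le a$.

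Our fractional solutions satisfy $x[S]\ge r^*(S)$. They also satisfy $x[S]\ge m-|S'|$, because at most $|S'|$ units of the flow leaving the depot go to $S'$. $\square$

## 4. Matching upper bounds

A *circulation* is a nonnegative arc vector that conserves flow at every node. We call it *covering* if $x[S]\ge r^*(S)$ for all $S\subseteq V^0$. Every feasible point of the program defining $z(r^*)$ is a covering circulation.

**Theorem 2.** *For every uncertainty set, every metric and every covering circulation $x$,*
$$\mathrm{OPT}\le56\,n^{1/3}\,c^\top x.$$
*In the Euclidean plane, $\mathrm{OPT}\le71\,n^{1/4}\,c^\top x$.*

The proof is given in Appendix A.2. It uses only that singletons and subsets of feasible sets are feasible. It therefore also covers the chance-constrained and risk-averse models with these properties.

The idea is that distant customers need few vehicles in total, while the others can be served cluster by cluster. A standard low-diameter decomposition would lose a polylogarithmic factor. We avoid this loss by observing that clusters needing many vehicles lie near a small set of centers, which can be linked by short trees.

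**Corollary 1.** *The worst-case gap of $r^*$ is $\Theta(n^{1/3})$ in general metrics and $\Theta(n^{1/4})$ in the Euclidean plane. This holds for $\mathcal D^{part}$ with unrestricted $s$, for $\mathcal D^{card}$ with unrestricted $\Gamma$, and for arbitrary uncertainty sets.*

## 5. Fixed budgets

The budget in Theorem 1 grows with $n$. For a fixed budget the gap is much smaller, but it is still unbounded.

**Theorem 3.** *Consider $\mathcal D^{card}$ with metric costs.*

*(i) Every covering circulation $x$ satisfies $\mathrm{OPT}\le O\big(\Gamma\log n+\log^2 n/\log\log n\big)\,c^\top x$.*

*(ii) For every fixed $\Gamma\ge1$ and all large $n$, some instance with at most $n$ customers satisfies $z^{SP}/z(r^*)=\Omega(\log^2 n/\log\log n)$.*

The two parts are proved in Appendices A.3 and A.4. The lower bound multiplies two effects. A site served by one vehicle can contain about $\log n/\log\log n$ classes, and the customers of each class can be placed about $\log n$ apart in a hypercube.

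## 6. Strength of the known inequalities

We now turn to $r^P$. The following theorem is proved in Appendix A.5.

**Theorem 4.** *For metric costs, the gap of $r^P$ is at most*

*(i) $2\kappa+4$ for either polytope, if $\hat d\le\kappa\bar d$;*

*(ii) $\min\{2s+4,\ 280\,n^{1/3}\}$ for $\mathcal D^{part}$, and also $355\,n^{1/4}$ in the plane;*

*(iii) $O(\log C/\log\log C)$ for $\mathcal D^{card}$ with integer data.*

Choosing the largest admissible $s$ in Theorem 1 gives matching lower bounds.

**Corollary 2.** *Let $r$ be any right-hand side with $r^P\le r\le r^*$. For $\mathcal D^{part}$, its worst-case gap is $\Theta(\min\{s,1+\kappa,n^{1/3}\})$, with $n^{1/4}$ in place of $n^{1/3}$ in the plane. For $\mathcal D^{card}$ with integer data, its worst-case gap as a function of $C$ is $\Theta(\log C/\log\log C)$.*

The instances for $\mathcal D^{part}$ have proportional deviations. The lower bound therefore also applies to the stronger inequalities that Pessoa et al. (2018, Theorem 4) derive for that case. Theorem 4 shows in addition that the large deviations in our instances, and the large capacities for $\mathcal D^{card}$, are unavoidable.

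For $\mathcal D^{card}$, there is room for improvement in terms of $n$.

**Proposition 2.** *The gap of $r^P$ is at most $n$. For $\mathcal D^{card}$ with $\Gamma=2$ and every $n\ge8$ divisible by 4, some instance has gap at least $n/12$.*

*Proof.* Serving the customers one by one gives the upper bound, by Lemma 4(i) of the appendix.

For the lower bound, take the budget data of Lemma 1 with $N=n$, $q=2$ and $s=n/4$, and keep only four customers of each class. Put all customers at one point at distance 1 from the depot. A feasible set has at most six customers, so $\mathrm{OPT}\ge n/3$.

The class of customer $i$ fits a type of capacity $F=C-2\theta$ exactly when
$$4\bar d_i+2\max\{0,F-n\bar d_i\}\le F.$$
Every $\theta\in\Theta\setminus\{\hat d_i\}$ has $F\le\bar d_i/2$ or $F\ge2n\bar d_i$, and so fails this test. Hence $\hat d_i\in\tilde\Theta$ and $\omega_i\le1/n$.

Also $f(V^0)\le2C$, and all pairs are feasible. Therefore $r^P(S)\le\min\{\lceil|S|/2\rceil,2\}$. Applying (2) to one-customer sites, with $m$ and $s$ both set to 2, gives $z(r^P)\le4$. $\square$

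The optimal orders can be reached with right-hand sides computable in polynomial time. Bougeret et al. (2022) give a polynomial-time 4.5-approximation for bin packing with $\mathcal D^{card}$. If it uses $A(S)$ bins, then $r(S)=\lceil A(S)/4.5\rceil$ is valid and at least $r^*(S)/4.5$. Theorems 2 and 3(i), applied to $4.5x$, then bound the gap of $r$. We make no claim about the complexity of separating these inequalities.

## 7. Conclusion

Capacity inequalities describe the deterministic metric CVRP up to a constant factor. Under uncertain demands, even the strongest ones can lose a factor of order $n^{1/3}$, or $n^{1/4}$ in the plane, and they never lose more. For the partition polytope, the known inequalities already reach this limit. For the budget polytope with $\Gamma=2$, their gap can be reduced from linear to $\Theta(\log^2 n/\log\log n)$, and no further.

These are worst-case results for the two-index relaxation. They do not exclude gains on benchmark instances, where deviations are small and the inequalities are combined with column generation. Future work could study which inequalities involving several customer sets give a smaller gap in the arc variables.

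## Appendix A. Missing proofs

Throughout the appendix, $Z=c^\top x$.

### Appendix A.1. Standard tools

The next lemma collects the classical tree, radial and moat bounds.

**Lemma 4.** *Let $x$ be a circulation with $x[S]\ge1$ for all nonempty $S\subseteq V^0$.*

*(i) Every customer satisfies $2c_{0i}\le Z$, and every set of customers has a tour through the depot of cost at most $2Z$.*

*(ii) If $v\ge0$ and $x[S]\ge v(S)$ for all $S$, then $2\sum_ic_{0i}v_i\le Z$.*

*(iii) Suppose that $x$ is covering. Let the nonempty sets $A_j\subseteq V^0$ and the radii $\rho_j>0$ satisfy $c(0,A_j)\ge\rho_j$, and $c(A_j,A_l)\ge\rho_j+\rho_l$ for $j\ne l$. Then $2\sum_j\rho_jr^*(A_j)\le Z$.*

*Proof.* By Edmonds (1967), $x$ dominates a convex combination of spanning arborescences rooted at the depot. Doubling and shortcutting the cheapest one gives the tours in (i).

For any $\psi:V\to\mathbb R_+$ with $\psi(0)=0$, flow conservation gives
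$$\sum_{i,i'}x_{ii'}|\psi(i)-\psi(i')|=2\int_0^\infty x[\{i:\psi(i)>t\}]\,dt.$$
Taking $\psi(i)=c_{0i}$ proves the rest of (i), and also (ii).

For (iii), take $\psi_j(i)=\max\{0,\rho_j-c(i,A_j)\}$. The right-hand side is then at least $2\rho_jr^*(A_j)$, so it suffices to show that $\sum_j|\psi_j(i)-\psi_j(i')|\le c_{ii'}$. At most one $\psi_j$ is positive at any node, and each $\psi_j$ is 1-Lipschitz. In the only remaining case, $\psi_j(i)>0$ and $\psi_l(i')>0$ with $j\ne l$. The sum is then $\rho_j+\rho_l-c(i,A_j)-c(i',A_l)\le c_{ii'}$. $\square$

We also use tour partitioning (Altinkemer and Gavish 1987, see also Blauth et al. 2023). Suppose that customers with sizes $a_i\in[0,1]$ lie on a tour of cost $\ell$ through the depot. Then they can be served by routes of total size at most one each, at total cost at most
$$\ell+4\sum_ic_{0i}a_i.\tag{3}$$
Customers with $a_i>1$, if there are any, can be served alone within the same bound.

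### Appendix A.2. Proof of Theorem 2

If $Z=0$, then $\mathrm{OPT}=0$, so assume that $Z>0$. Let $g=n^{1/3}$ in the general case and $g=n^{1/4}$ in the plane. Set $\Delta=Z/g$ and $\Delta_j=2^{-j}\Delta$ for $j\ge0$.

By Lemma 4(iii), the customers with $c_{0i}\ge\Delta$ need at most $g/2$ vehicles. By Lemma 4(i), they can be served at cost at most $gZ$. We now consider only the other customers.

**General metrics.** Let $\rho=Z/g^2$. Serve each customer with $c_{0i}\le8\rho$ alone, at cost at most $16\rho$.

Among the remaining customers, choose a maximal set $P$ with pairwise distances at least $2\rho$. Lemma 4(iii) gives $|P|\le Z/(2\rho)=g^2/2$. Partition these customers into cells $A_p$, $p\in P$, where $A_p$ contains $p$ and lies within distance $2\rho$ of it. Call $p$ *light* if $c_{0p}\,r^*(A_p)\le\Delta$, and *heavy* otherwise.

Serve a light cell by $r^*(A_p)$ routes, each of which goes to $p$ and makes a round trip from there to each of its customers. Here and below, walks are shortcut to routes. All light cells together cost at most $2\Delta|P|\le gZ$, plus $4\rho$ per customer.

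Next, let $Q$ be a maximal set of heavy points with pairwise distances at least $6\rho$. Their cells are at least $2\rho$ apart, so Lemma 4(iii) gives $2\rho\sum_{p\in Q}\Delta/c_{0p}\le Z$. That is,
$$\sum_{p\in Q}\frac1{c_{0p}}\le\frac g{2\rho}.\tag{4}$$
Assign every customer $i$ of a heavy cell to a point $p\in Q$ within distance $8\rho$, with each point of $Q$ assigned to itself. Since $c_{0i}>8\rho$, we have $c_{0i}\ge c_{0p}/2$.

Let $Q_j=\{p\in Q:\Delta_j/2<c_{0p}\le\Delta_j\}$, and join two points of $Q_j$ if their distance is less than $18\rho$. For a connected component $K$ of this graph, let $B_K$ be the set of customers assigned to $K$. For a fixed $j$, the sets $B_K$ are at least $2\rho$ apart, and each is at distance at least $\max\{8\rho,\Delta_j/4\}$ from the depot. Two applications of Lemma 4(iii) give
$$\sum_{K\subseteq Q_j}r^*(B_K)\le\frac{g^2}2,\qquad\quad r^*(B_K)\le\frac{2Z}{\Delta_j}\le\frac{2Z}{c_{0p}}\quad(p\in K).\tag{5}$$

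Serve $B_K$ by $r^*(B_K)$ routes. Each goes to $K$, traverses a doubled spanning tree of $K$, and makes a round trip from that tree to each of its customers. Such a route costs at most $2\Delta_j+36\rho|K|$, plus $16\rho$ per customer.

By (5), the terms $2\Delta_j$ sum to at most $g^2\sum_j\Delta_j=2gZ$. By (4) and (5), the terms $36\rho|K|$ sum to at most
$$36\rho\sum_{p\in Q}\frac{2Z}{c_{0p}}\le36gZ.$$
All the per-customer costs together are at most $16\rho n=16gZ$. The total is at most $(1+1+2+36+16)\,gZ=56gZ$.

**The Euclidean plane.** Customers located at the depot are served at no cost. Let layer $j$ consist of the remaining customers with $\Delta_j/2<c_{0i}\le\Delta_j$. Cut it into cells by a square grid of side $\rho_j=\Delta_j/(4g)$. Color each cell by the parities of $j$ and of its two grid coordinates, which gives eight colors.

Two cells of the same color in layer $j$ are at least $\rho_j$ apart. Cells in layers $j$ and $l\ge j+2$ are at least $\Delta_j/4\ge\rho_j$ apart. Thus Lemma 4(iii) applies to each color, with radii $\rho_j/2$.

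Serve each cell $A$ by $r^*(A)$ routes. For a route $R$, let $\rho_R$ be the side of its square and $n_R$ its number of customers. Summing over the colors gives $\sum_R\rho_R\le8Z$.

Any $k\ge1$ points of a unit square lie on a path of length at most $\sqrt{2k}+7/4\le4\sqrt k$ (Few 1955). Hence $R$ costs at most $8g\rho_R+4\rho_R\sqrt{n_R}$. By the Cauchy–Schwarz inequality,
$$\sum_R\rho_R\sqrt{n_R}\le\Big(\sum_R\rho_R\Big)^{1/2}\Big(\sum_R\rho_Rn_R\Big)^{1/2}\le\sqrt{8Z\rho_0n}=\sqrt2\,gZ.$$
The total is at most $(1+64+4\sqrt2)\,gZ\le71gZ$. $\square$

### Appendix A.3. Proof of Theorem 3(i)

Let $F_i=C-\Gamma\hat d_i$. Call $S$ *safe* if $\bar d(S)\le F_i$ for all $i\in S$. Safe sets are feasible, and conversely:

> (∗) Deleting from a feasible set its $\Gamma-1$ customers of largest deviation (all its customers, if it has fewer) leaves a safe set.

Indeed, if customer $i$ remains, then each of the $\Gamma$ largest deviations of the original set is at least $\hat d_i$.

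Let $V'=\{i\in V^0:\bar d_i\le F_i\}$. Set $v_i=\bar d_i/F_i$ on $V'$ and $v_i=1$ elsewhere. A safe set has $v(S)\le1$, so by (∗) a feasible set has $v(S)\le\Gamma$. Thus $x[S]\ge v(S)/\Gamma$ for all $S$, and Lemma 4(ii) gives
$$2\sum_ic_{0i}v_i\le\Gamma Z.\tag{6}$$
In particular, the customers outside $V'$ can be served alone at total cost at most $\Gamma Z$.

Let $B=\max\{2,\log n\}$ and $J=\lceil\log_Bn\rceil$. Give each $i\in V'$ the interval
$$I_i=\big[\min\{F_i/B,\ n\bar d_i\},\ F_i\big].$$
Let $\tau(S)$ be the minimum number of points that meet all intervals $I_i$ with $i\in S\cap V'$.

If $S$ is safe and $t=\bar d(S)$, then the points $t,tB,\dots,tB^J$ suffice. To see this, take the largest of them that does not exceed $F_i$. It either exceeds $F_i/B$ or equals $tB^J\ge n\bar d_i$. By (∗), it follows that
$$\tau(S)\le(J+\Gamma)\,r^*(S)\qquad\text{for all }S.$$

By Fakcharoenphol et al. (2004), there is a tree with leaf set $V$ whose distances $c^T$ dominate $c$ and satisfy $\sum_{i,j}x_{ij}c^T_{ij}\le O(\log n)Z$. (Co-located nodes are attached by edges of length zero.) Root the tree at the depot. Let $\ell_e$ be the length of edge $e$, and $S_e$ the set of customers below it. Then
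$$\sum_e\ell_e\,\tau(S_e)\le(J+\Gamma)\sum_e\ell_e\,x[S_e]\le O\big((J+\Gamma)\log n\big)Z.\tag{7}$$

We now choose nested sets of points from the root downwards, as is done for multi-level aggregation with deadlines (Bienkowski et al. 2021). At the root, take any finite set that meets all the intervals. For an edge $e$, take $\tau(S_e)$ points that meet the intervals of $S_e$. Replace each point $t$ by the nearest points $t^-\le t\le t^+$ of the parent set, where these exist, and call the result $P_e$. An interval that contains both $t$ and a point of the parent set also contains $t^-$ or $t^+$. Thus $P_e$ meets the intervals of $S_e$, is contained in the parent set, and has at most $2\tau(S_e)$ points.

Each $i\in V'$ picks a point $\Phi_i\in I_i\cap P_e$, where $e$ is its leaf edge. The customers that pick $\Phi$ are connected to the depot by the edges $e$ with $\Phi\in P_e$. So there is one tour for each value $\Phi$, and these tours cost at most $4\sum_e\ell_e\tau(S_e)$ in total.

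Apply (3) to each tour, with sizes $a_i=\bar d_i/\Phi_i\le Bv_i+1/n$. A route of total size at most one is safe, because $\Phi_i\le F_i$. By (6) and Lemma 4(i), we have $4\sum_ic_{0i}a_i\le(2B\Gamma+2)Z$. Together with (7), this proves the bound. $\square$

### Appendix A.4. Proof of Theorem 3(ii)

Let $t$ be a large integer, and set
$$k=4^t,\quad B=k^3,\quad M=B^k,\quad \nu=9tk,\quad N=2^\nu=M^{3/2},\quad K=N/M,\quad \delta=\nu/20.$$
By the Gilbert–Varshamov bound, for large $t$ there is a binary linear code of length $\nu$ and dimension $2\nu/3$ with minimum distance at least $\delta$. Its cosets, numbered $\beta=1,\dots,K$, have $M$ elements each.

**The instance.** The locations are the vertices of $\{0,1\}^\nu$ with the Hamming distance. All are at distance $\Delta=\delta(M/B+\Gamma)/2$ from the depot, which gives a metric because $2\Delta\ge\nu$. Let $C=M^{K+2}$. We specify the deviations through $F_i=C-\Gamma\hat d_i$. A vertex $v$ of coset $\beta$ hosts

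- a *main site* with $k$ customers, the $j$th of which has $\bar d_i=M^\beta B^j$ and $F_i=M\bar d_i$;
- three *auxiliary sites* $(v,1),(v,2),(v,3)$, each with one customer having $\bar d_i=1$ and $F_i=C$.

A class consists of the $M$ main customers with the same $\beta$ and $j$.

**The set-partitioning bound.** Different classes have different powers of $B$ as nominal demands. In a safe set that contains main customers, let $i$ be one of smallest demand. The total demand is at most $M\bar d_i$, so at most $M/B$ main customers of the set lie outside the class of $i$. By (∗), Lemma 2 applies to the main customers with $q=M/B+\Gamma-1$. Hence $z^{SP}\ge\delta kN$.

**The right-hand sides.** Every class is safe. A main site of coset $\beta$ together with all auxiliary customers is also safe. Indeed, its nominal demand is at most $2M^{\beta+1}+3N\le BM^{\beta+1}$, and the latter number is its smallest $F_i$.

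Let $m=Kk+1$. A nonempty set of sites that includes $a$ main sites therefore satisfies
$$r^*\le\min\{\max\{1,a\},\ m\}.\tag{8}$$

**The fractional solution.** Apply a uniformly random automorphism to a directed Hamiltonian cycle of the hypercube. Each arc of the hypercube is then used with probability $1/\nu$. A set $U$ of $u\ge1$ vertices has at least $u\log_2(N/u)$ boundary edges (Harper 1964). Cutting the cycle into $m$ routes as in (1) gives
$$y[U]\ge\Big(1-\frac mN\Big)\frac{u\log_2(N/u)}\nu+\frac{mu}N.$$
The right-hand side is concave in $u$, is at least $u/2$ for $u\le\sqrt N$, and equals $m$ at $u=N$. Since $2m\le\sqrt N$ for large $t$, we obtain
$$y[U]\ge\min\{u/2,\ m\}.\tag{9}$$

For $l=1,2,3$, run a copy of this random plan on the sites $(v,l)$. Insert the main site of each vertex $v$ immediately after $(v,l)$, where $l$ is chosen uniformly and independently. The insertions cost nothing.

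Consider a nonempty set of sites. Let $A$ be the set of vertices of its main sites, and $U_l$ the set of vertices of its auxiliary sites in copy $l$. An insertion never reduces the number of entries into the set. It adds one entry when $v\in A\setminus U_l$ and the original successor of $(v,l)$ is outside $U_l$. The expected number of vertices outside $U_l$ whose successor is in $U_l$ is at most $y[U_l]$. Thus the expected number of entries in copy $l$ is at least $y[U_l]$, and also at least
$$y[U_l]+\tfrac13\big(|A|-|U_l|-y[U_l]\big).$$

If $y[U_l]\ge m$ for some $l$, the total is at least $m$. Otherwise (9) gives $y[U_l]\ge|U_l|/2$ for every $l$, and each copy contributes at least $|A|/3$. The total is also always at least one. By (8), Lemma 3 applies.

For large $t$, we have $2\Delta m\le4\delta kN/B\le N$. Hence $z(r^*)\le3(N+2\Delta m)\le6N$, and
$$z^{SP}/z(r^*)\ge\delta k/6=\Omega(tk^2).$$
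The instance has $n=(k+3)N$ customers, so $\log n=\Theta(tk)$ and $\log\log n=\Theta(t)$. The ratio is therefore $\Omega(\log^2 n/\log\log n)$. Increasing $t$ by one multiplies $\log n$ by a bounded factor, so the claim holds for all large $n$. $\square$

### Appendix A.5. Proof of Theorem 4

Let $x$ attain $z(r^P)$. Suppose that each customer $i$ receives a type $\theta(i)$ of positive capacity with
$$a_i:=d_i^{\theta(i)}/C^{\theta(i)}\le\beta\omega_i,$$
and that $T$ types are used in all. Apply (3) to one tour per type. Lemma 4(i) and (ii) give
$$\mathrm{OPT}\le(2T+2\beta)Z.\tag{10}$$

(i) Take $\theta(i)=0$ for all $i$. Since $\omega_i\ge\bar d_i/C$, inequality (10) holds with $T=1$ and $\beta=1+\kappa$.

(ii) For $i\in V_k$, take a type that attains $\omega_i$ and set all its components except the $k$th to zero. This preserves $d_i^\theta$ and does not reduce the capacity. Thus $\theta(i)$ is either $0$ or the unit vector $e_k$, and (10) holds with $T\le s+1$ and $\beta=1$.

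We show next that $r^*\le5r^P$. Items of size at most one and total size $a$ fit into at most $\max\{1,2a\}$ unit bins, because any two bins of an optimal packing have total size greater than one. Split $S$ into $S_0,S_1,\dots,S_s$ according to the types $0,e_1,\dots,e_s$.

The set $S_0$ and the sets $S_k$, $k\ge1$, with $a(S_k)>1$ together need at most $1+2\omega(S)$ vehicles. Every other $S_k$ is feasible. These other sets lie in distinct classes, so $f$ is additive over them. Viewed as items of size $f(S_k)/C$, they need at most $2\tilde r(S)$ vehicles. Hence
$$r^*(S)\le1+2\omega(S)+2\tilde r(S)\le5r^P(S).$$
Thus $5x$ is covering, and Theorem 2 gives the bounds in terms of $n$.

(iii) Let $B=\max\{2,\sqrt{\log C}\}$, and let $\theta$ attain $\omega_i$. Since $\omega_i\le1$ and $\bar d_i\ge1$, we have $1\le C^\theta\le C$. Increase $\theta$ until $C^\theta$ is a power of $B$. This does not increase $d_i^\theta$, and it divides the capacity by less than $B$. Hence (10) holds with $T\le1+\log_BC$ and $\beta=B$, which gives $O(\log C/\log\log C)$. $\square$
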